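\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathcal{S}^d}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Xs}{X_\star}
\newcommand{\Us}{U_\star}
\newcommand{\smin}{\sigma_{\min}(X_\star)}
\newcommand{\spec}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\two}[1]{\lVert #1\rVert_2}
\newcommand{\rn}[1]{\lVert #1\rVert_{(r)}}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\ip}[1]{\langle #1\rangle}
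\DeclareMathOperator{\dist}{dist}

\title{Non-convex matrix sensing:\\ A short proof that the sample complexity is linear in the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
St\"oger and Zhu proved that factorized gradient descent with spectral initialization recovers a positive semidefinite $d\times d$ matrix of rank $r$ and condition number $\kappa$ from $O(rd\kappa^2)$ Gaussian measurements, at a linear rate. We give a short proof of their theorem. We keep their virtual sequences and replace their convergence analysis by one estimate: near the ground truth, the gradient step, viewed as a map on the matrices $UU^\top$, is a contraction in both the spectral norm and the Frobenius norm, up to the sampling error. This follows from a two-line matrix identity, and it reduces the theorem to a scalar recursion. The argument also permits a step size larger by a factor of $\kappa$, which answers a question of St\"oger and Zhu.
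\end{abstract}

\section{Introduction}

In matrix sensing one observes $m$ linear measurements $y=\Aop(\Xs)$ of a matrix $\Xs\in\R^{d\times d}$ of rank $r$ and wishes to recover $\Xs$. For Gaussian measurements, nuclear norm minimization succeeds once $m$ is a sufficiently large multiple of $rd$, which is the order of the number of unknowns \cite{RFP,CP}. A cheaper method is to run gradient descent on a low-rank factorization, starting from a spectral estimate. The early guarantees for this method \cite{ZL,Tu} need $m$ to grow at least like $r^2d$.

St\"oger and Zhu \cite{SZ} removed the extra factor $r$ for positive semidefinite $\Xs$. For each point $w$ of a net of the sphere they construct a \emph{virtual sequence} of iterates, which does not depend on the numbers $w^\top A_iw$, where the $A_i$ are the measurement matrices. This probabilistic idea takes little space. Most of their proof is a deterministic analysis, which shows by separate computations that the true iterates approach $\Xs$ and that the virtual iterates stay near the true ones. The method has since been carried over to Riemannian gradient descent \cite{CWX}, scaled gradient descent \cite{LH}, and the Riemannian Gauss--Newton method \cite{WCXY}. For plain factorized gradient descent we know of no proof other than the original one.

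In this paper we show that both deterministic statements are cases of one contraction estimate, Proposition~\ref{prop:step}. The reason for the contraction is that the difference $X-X'$ of two positive semidefinite matrices vanishes as a bilinear form on $\ker X\times\ker X'$. We therefore compare two iterates in terms of their own kernels, instead of decomposing each along the column space of $\Xs$. No angles between subspaces and no alignments of factors have to be tracked.

\paragraph{Organization of the paper:}
The rest of this section gives the model and the theorem. Section~\ref{sec:prelim} lists three standard facts. Section~\ref{sec:ideas} defines the virtual sequences and bounds the sampling error. Section~\ref{sec:proof} proves the contraction estimate and the theorem, and Section~\ref{sec:disc} lists some remaining questions.

\paragraph{Notation:}
We write $\Sd$ for the real symmetric $d\times d$ matrices, $\ip{Y,Z}=\operatorname{trace}(YZ^\top)$ for the inner product, $I$ for the identity matrix, and $\mathcal I$ for the identity map on $\Sd$. The spectral and Frobenius norms are $\spec{\cdot}$ and $\fro{\cdot}$. The symbol $\tn{\cdot}$ stands for either of them, so that $\tn{XYZ}\le\spec{X}\,\tn{Y}\,\spec{Z}$. We also use the norm
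\[
\rn{E}:=\max\{\fro{PE}: P\text{ is an orthogonal projection of rank }r\}.
\]
It satisfies $\spec{E}\le\rn{E}\le\fro{E}$, and $\fro{XE}\le\spec{X}\rn{E}$ whenever $X$ has rank at most $r$.

\subsection{Problem formulation}

Let $\Xs=\Us\Us^\top$ have rank $r$, where $\Us\in\R^{d\times r}$. Let $\smin$ be its smallest nonzero eigenvalue and let $\kappa:=\spec{\Xs}/\smin$.

\begin{definition}[Measurement operator]\label{def:A}
Let $A_1,\dots,A_m\in\Sd$ be independent. The entries of each $A_i$ on and above the diagonal are independent centered Gaussians, of variance $1$ on the diagonal and $1/2$ above it. Define $\Aop:\Sd\to\R^m$ by $[\Aop(Z)]_i:=m^{-1/2}\ip{A_i,Z}$.
\end{definition}

Equivalently, each $A_i$ is a standard Gaussian vector in the Euclidean space $\Sd$. Given $y=\Aop(\Xs)$, the algorithm minimizes $\mathcal L(U):=\frac14\two{y-\Aop(UU^\top)}^2$ over $U\in\R^{d\times r}$ in two stages.
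\begin{enumerate}
\item \textbf{Spectral initialization.} Let $\lambda_1,\dots,\lambda_r$ be the $r$ eigenvalues of $\Aop^*(y)$ of largest modulus, with orthonormal eigenvectors $v_1,\dots,v_r$. Ties are broken by a fixed measurable rule. The columns of $U_0$ are the vectors $|\lambda_j|^{1/2}v_j$.
\item \textbf{Gradient descent.} With a step size $\mu>0$, set
\[
U_{t+1}:=U_t-\mu\nabla\mathcal L(U_t)=\big(I+\mu\,\Aop^*\Aop(\Xs-U_tU_t^\top)\big)U_t,\qquad t\ge0.
\]
\end{enumerate}
The error is measured by $\dist(U,\Us):=\min_O\fro{UO-\Us}$, where $O$ ranges over the orthogonal $r\times r$ matrices.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is an absolute constant $C>0$ with the following property. Let $\Xs\in\Sd$ be positive semidefinite of rank $r$, and let $\Aop$ be as in Definition~\ref{def:A}. Suppose that
\begin{equation}\label{eq:hyp}
m\ge Crd\kappa^2
\qquad\text{and}\qquad
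\frac{2\log(2r)}{6^d\,\smin}\le\mu\le\frac{1}{4\spec{\Xs}}.
\end{equation}
Then, with probability at least $1-2e^{-d}$, the iterates of the two-stage algorithm satisfy
\[
\dist^2(U_t,\Us)\le\frac{r}{100}\Big(1-\frac{\mu\smin}{4}\Big)^{2t}\smin
\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{remark}
Theorem~1.2 of \cite{SZ} assumes $m\ge Crd\kappa^2$ and
\[
\frac{32\log(16r)}{6^d\,\smin}\le\mu\le\frac{c_1}{\kappa\spec{\Xs}}.
\]
It asserts that $\dist^2(U_t,\Us)\le c_2r(1-c_3\mu\smin)^t\smin$ for all $t\ge0$, with probability at least $1-7e^{-d}$. Theorem~\ref{thm:main} contains this statement, with $c_1=c_3=1/4$ and $c_2=1/100$.

St\"oger and Zhu ask whether the factor $\kappa$ in their upper bound on $\mu$ is needed \cite[Section~1.2]{SZ}. By \eqref{eq:hyp} it is not. With the largest admissible step size, the number of iterations that guarantees $\dist^2(U_t,\Us)\le\varepsilon\smin$ drops from $O(\kappa^2\log(r/\varepsilon))$ to $O(\kappa\log(r/\varepsilon))$.
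\end{remark}

\begin{remark}[Connection to other work]\leavevmode
\begin{itemize}
\item \textbf{What is taken from \cite{SZ}.} The virtual sequences and Lemma~\ref{lem:decouple} are due to St\"oger and Zhu. Proposition~\ref{prop:dev} is a variant of their bound on the deviation term. We reprove everything we use. Their construction descends from the leave-one-out arguments of \cite{MWCC,DC}.
\item \textbf{What is taken from later work.} The strategy of proving decay in the spectral norm, and passing to the Frobenius norm afterwards, is used for other algorithms in \cite{LH,WCXY}. The joint error \eqref{eq:h} appears in \cite[(3.11)]{WCXY}, which builds on \cite{CWX}.
\item \textbf{What is new.} Our contribution is Lemma~\ref{lem:kernel} and its consequence, Proposition~\ref{prop:step}. They replace the six lemmas whose proofs fill Appendices~B and~C of \cite{SZ}, as well as the local convergence theorem that is quoted there from \cite{Tu,ZL}. The main induction carries one inequality instead of six. In addition, we treat the initialization as step $t=-1$, so that it needs no concentration bounds of its own.
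\end{itemize}
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{The Restricted Isometry Property}

The sampling error is described by the operator
\[
\Hop:=\Aop^*\Aop-\mathcal I:\Sd\to\Sd .
\]
We use the Restricted Isometry Property \cite{RFP,CP} in the following form. The usual net argument is included in Appendix~\ref{app:rip}, to confirm the dependence on $\delta$.

\begin{lemma}\label{lem:rip}
Let $0<\delta<1$ and $m\ge C_0\delta^{-2}rd$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-e^{-d}$, every $Z\in\Sd$ of rank at most $3r$ satisfies
\[
\rn{\Hop Z}\le\delta\fro{Z}\qquad\text{and}\qquad\two{\Aop Z}^2\le2\fro{Z}^2 .
\]
\end{lemma}

\subsection{Nets and distances between factors}

\begin{lemma}[{\cite[Lemmas 5.2 and 5.4]{V12}}]\label{lem:net}
There is a set $\Net$ of at most $9^d$ unit vectors in $\R^d$ such that $\spec{E}\le2\max_{w\in\Net}|w^\top Ew|$ for all $E\in\Sd$.
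\end{lemma}

We fix such a set $\Net$. The next fact is used only in the last line of the proof.

\begin{lemma}[{\cite[Lemma 5.4]{Tu}}]\label{lem:dist}
Every $U\in\R^{d\times r}$ satisfies
\[
\dist^2(U,\Us)\le\frac{\fro{UU^\top-\Xs}^2}{2(\sqrt2-1)\,\smin}.
\]
\end{lemma}

\section{Proof ideas}\label{sec:ideas}

Replacing $(\Xs,\mu)$ by $(\Xs/s,s\mu)$ replaces $U_t$ by $U_t/\sqrt s$. So from now on we assume that
\[
\smin=1,\qquad\spec{\Xs}=\kappa,\qquad\mu\le\frac1{4\kappa}.
\]
We put
\[
\delta:=\frac1{300\kappa},\qquad T:=6^d,\qquad C:=300^2\max\{C_0,64\}.
\]
Then Lemma~\ref{lem:rip} applies with this $\delta$, and $8\sqrt{rd/m}\le\delta$.

\subsection{The deviation term}

We follow the matrices $X_t:=U_tU_t^\top$ rather than their factors. For $X,E\in\Sd$ define
\[
J(E):=\sum_{j=1}^r|\lambda_j|\,v_jv_j^\top,
\qquad
G(X,E):=SXS\quad\text{with}\quad S:=I+\mu(\Xs-X+E),
\]
where $\lambda_1,\dots,\lambda_r$ are the $r$ eigenvalues of $\Xs+E$ of largest modulus and the $v_j$ are corresponding orthonormal eigenvectors. With the convention $X_{-1}:=0$, the algorithm reads
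\begin{equation}\label{eq:true}
E_t:=\Hop(\Xs-X_t)\quad(t\ge-1),\qquad X_0=J(E_{-1}),\qquad X_{t+1}=G(X_t,E_t)\quad(t\ge0).
\end{equation}
We call $E_t$ the deviation term. Lemma~\ref{lem:rip} alone gives $\spec{E_t}\le\delta\sqrt{2r}\,\spec{\Xs-X_t}$, and the factor $\sqrt r$ is what leads to $r^2d$ samples. It cannot be removed by a bound that is uniform over low-rank matrices \cite[Theorem~3.1]{SZ}. The virtual sequences remove it along the trajectory.

\subsection{Virtual sequences}

For $w\in\Net$, let $\Pi_wZ:=Z-\ip{ww^\top,Z}\,ww^\top$ be the orthogonal projection of $\Sd$ onto the complement of $ww^\top$. The virtual sequence for $w$ is the recursion \eqref{eq:true} with $\Pi_w\Hop\Pi_w$ in place of $\Hop$. That is, $X^w_{-1}:=0$ and
\begin{equation}\label{eq:virtual}
E^w_t:=\Pi_w\Hop\Pi_w(\Xs-X^w_t),\qquad X^w_0:=J(E^w_{-1}),\qquad X^w_{t+1}:=G(X^w_t,E^w_t)\quad(t\ge0).
\end{equation}
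These are the sequences of \cite[Section~3.2]{SZ} in different notation. All $X_t$ and $X_t^w$ are positive semidefinite of rank at most $r$. The quantity we track is
\begin{equation}\label{eq:h}
h_t:=\spec{\Xs-X_t}+\max_{w\in\Net}\fro{X_t-X_t^w}.
\end{equation}
Note that $h_{-1}=\kappa$ and that $\spec{\Xs-X_t^w}\le h_t$ for all $w\in\Net$.

\subsection{Upper bounds for the deviation term}

\begin{lemma}\label{lem:decouple}
With probability at least $1-e^{-d}$, for all $w\in\Net$ and all $-1\le t<T$,
\[
\big|\ip{ww^\top,\Hop\Pi_w(\Xs-X^w_t)}\big|\le4\sqrt{d/m}\;\two{\Aop\Pi_w(\Xs-X_t^w)} .
\]
\end{lemma}

\begin{proof}
Fix $w$ and $t$, and let $g:=\Aop(ww^\top)$ and $v:=\Aop\Pi_w(\Xs-X_t^w)$. Since $ww^\top$ is orthogonal to the range of $\Pi_w$, the left-hand side equals $|g^\top v|$.

The operators $\Aop\Pi_w$ and $\Pi_w\Hop\Pi_w=(\Aop\Pi_w)^*(\Aop\Pi_w)-\Pi_w$ depend only on $(\Pi_wA_i)_{i\le m}$, and hence so does $v$. Orthogonal components of a standard Gaussian vector are independent, so $g\sim N(0,I_m/m)$ is independent of $v$. Conditionally on $v$, the variable $g^\top v$ is therefore a centered Gaussian of variance $\two{v}^2/m$, and the inequality fails with probability at most $2e^{-8d}$. There are at most $9^d(6^d+1)\le2e^{4d}$ pairs $(w,t)$, and $4e^{-4d}\le e^{-d}$.
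\end{proof}

The rest of the argument is deterministic.

\begin{proposition}\label{prop:dev}
Suppose that the conclusions of Lemmas~\ref{lem:rip} and~\ref{lem:decouple} hold. Then, for all $w\in\Net$ and all $-1\le t<T$,
\[
\rn{E_t-E_t^w}\le2\delta h_t,\qquad\spec{E_t}\le4\delta h_t,\qquad\spec{E_t^w}\le6\delta h_t .
\]
\end{proposition}

\begin{proof}
Write $W:=ww^\top$, $\Delta:=\Xs-X_t$ and $\Delta^w:=\Xs-X^w_t$. Expanding the outer projection in the definition of $E_t^w$ gives
\begin{equation}\label{eq:split}
E_t-E_t^w=\Hop(\Delta-\Pi_w\Delta^w)+\ip{W,\Hop\Pi_w\Delta^w}\,W .
\end{equation}
We have
\[
\Delta-\Pi_w\Delta^w=X_t^w-X_t+\ip{W,\Delta^w}W=\Pi_w(X_t^w-X_t)+\ip{W,\Delta}W .
\]
The middle expression has rank at most $2r+1\le3r$, and the last one has Frobenius norm at most $h_t$. By Lemma~\ref{lem:rip}, the first term in \eqref{eq:split} has $\rn{\cdot}$-norm at most $\delta h_t$. For the second term, note that $\rn{W}=1$ and that $\Delta^w$ and $\Pi_w\Delta^w$ have ranks at most $2r$ and $3r$. Lemmas~\ref{lem:decouple} and~\ref{lem:rip} give
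\[
|\ip{W,\Hop\Pi_w\Delta^w}|\le4\sqrt{2d/m}\,\fro{\Delta^w}\le8\sqrt{rd/m}\,\spec{\Delta^w}\le\delta h_t .
\]
This proves the first bound. Next, $w^\top E_t^ww=0$, because $E_t^w$ lies in the range of $\Pi_w$. Hence, by Lemma~\ref{lem:net},
\[
\spec{E_t}\le2\max_{w\in\Net}|w^\top(E_t-E_t^w)w|\le4\delta h_t .
\]
The third bound follows from the first two by the triangle inequality.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

It remains to show that $J$ is Lipschitz and that $G$ is a contraction in its first argument.

\subsection{Spectral initialization}

The next lemma is a perturbation bound of Davis--Kahan type \cite{DK}. We prove it directly in the form we need.

\begin{lemma}\label{lem:init}
If $E,E'\in\Sd$ have spectral norm at most $1/40$, then
\[
\spec{J(E)-\Xs}\le2\spec{E}\qquad\text{and}\qquad\fro{J(E)-J(E')}\le3\rn{E-E'} .
\]
\end{lemma}

\begin{proof}
By Weyl's inequality, $\Xs+E$ has $r$ eigenvalues that are at least $39/40$, and the others have modulus at most $\spec{E}$. So $X:=J(E)$ and its pseudoinverse $X^\dagger$ satisfy
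\[
\Xs+E=X+R,\qquad XR=0,\qquad\spec{R}\le\spec{E},\qquad\spec{X^\dagger}\le40/39
\]
for some $R\in\Sd$. This gives the first claim.

Write $\Xs+E'=X'+R'$ in the same way, and let $P,P'$ be the orthogonal projections onto the ranges of $X,X'$. Put $Z:=X-X'=E-E'-R+R'$. We have $PR=0$ and $PR'=X^\dagger XR'=X^\dagger ZR'$. Therefore
\[
\fro{PZ}=\fro{P(E-E')+X^\dagger ZR'}\le\rn{E-E'}+\tfrac1{39}\fro{Z}.
\]
Exchanging $E$ and $E'$ gives the same bound for $\fro{P'Z}=\fro{ZP'}$. Since $(I-P)Z(I-P')=0$, we have $Z=PZ+(I-P)ZP'$. Thus $\fro{Z}\le2\rn{E-E'}+\frac2{39}\fro{Z}$, and the second claim follows.
\end{proof}

\subsection{Convergence analysis}

To leading order, a gradient step maps the difference $Z=X-X'$ of two iterates to $Z-\mu(XZ+ZX')$. This map would clearly shrink $Z$ if $X$ and $X'$ were positive definite. The following lemma shows that their kernels cost only a factor of two in the rate. Its proof uses reflections in the same way as the standard proof of the pinching inequality \cite{Bh}.

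\begin{lemma}\label{lem:kernel}
Let $0<\lambda\le1/(2\mu)$, and let $X,X'\in\Sd$ have all their nonzero eigenvalues in $[\lambda,1/(2\mu)]$. Then $Z:=X-X'$ satisfies
\[
\tn{Z-\mu(XZ+ZX')}\le(1-\mu\lambda)\,\tn{Z}.
\]
\end{lemma}

\begin{proof}
Let $K,K'$ be the orthogonal projections onto the kernels of $X,X'$. Then
\begin{align*}
Z-\mu(XZ+ZX')&=\big(\tfrac12I-\mu(X+\lambda K)\big)Z+Z\big(\tfrac12I-\mu(X'+\lambda K')\big)+\mu\lambda(KZ+ZK'),\\
KZ+ZK'&=\tfrac12\big(Z-(I-2K)Z(I-2K')\big),
\end{align*}
where the second line uses $KZK'=KXK'-KX'K'=0$. The matrices $I-2K$ and $I-2K'$ are orthogonal, so $\tn{KZ+ZK'}\le\tn{Z}$. All eigenvalues of $X+\lambda K$ and $X'+\lambda K'$ lie in $[\lambda,1/(2\mu)]$, so each of the two large brackets in the first line has spectral norm at most $\frac12-\mu\lambda$. The total factor is $2(\frac12-\mu\lambda)+\mu\lambda=1-\mu\lambda$.
\end{proof}

We apply the lemma on the set
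\[
\mathcal B:=\{X\in\Sd:\ \operatorname{rank}X\le r,\ \spec{X-\Xs}\le1/20\}.
\]

\begin{proposition}[Contraction]\label{prop:step}
Let $X,X'\in\mathcal B$, and let $E,E'\in\Sd$ have spectral norm at most $1/20$. Then
\begin{align}
\spec{G(X,E)-G(X',E')}&\le(1-\mu/2)\spec{X-X'}+3\mu\kappa\spec{E-E'},\label{eq:stepspec}\\
\fro{G(X,E)-G(X',E')}&\le(1-\mu/2)\fro{X-X'}+3\mu\kappa\rn{E-E'}.\label{eq:stepfro}
\end{align}
\end{proposition}

\begin{proof}
By Weyl's inequality, the $r$ largest eigenvalues of $X$ and of $X'$ lie in $[0.95,1.05\kappa]\subset[0.95,1/(2\mu)]$. The others vanish by the rank constraint. Write $G(X,E)=SXS$ and $G(X',E')=S'X'S'$, and put $Z:=X-X'$ and $D:=E-E'$. Then
\[
S-S'=\mu(D-Z)\qquad\text{and}\qquad\spec{S-I},\ \spec{S'-I}\le a:=\mu/10\le1/40 .
\]
Consequently,
\begin{align*}
SXS-S'X'S'&=SZS'+SX(S-S')+(S-S')X'S'\\
&=\big[Z-\mu(XZ+ZX')\big]\\
&\quad+\big[(SZS'-Z)-\mu(S-I)XZ-\mu ZX'(S'-I)\big]\\
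&\quad+\mu\big[SXD+DX'S'\big].
\end{align*}
By Lemma~\ref{lem:kernel}, the first bracket has norm at most $(1-0.95\mu)\tn{Z}$. Since $\mu\spec{X}$ and $\mu\spec{X'}$ are at most $\frac12$, the second has norm at most $(2a+a^2+\frac a2+\frac a2)\tn{Z}\le0.4\mu\tn{Z}$. Together they contribute at most $(1-\mu/2)\tn{Z}$.

The third bracket has norm at most $(1+a)(\tn{XD}+\tn{X'D})$. As $X$ and $X'$ have rank $r$ and $2\cdot\frac{41}{40}\cdot1.05<3$, this is at most $3\kappa\spec{D}$ in the spectral norm and at most $3\kappa\rn{D}$ in the Frobenius norm.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
With probability at least $1-2e^{-d}$, the conclusions of Lemmas~\ref{lem:rip} and~\ref{lem:decouple} both hold. We work on this event, so Proposition~\ref{prop:dev} is available. Put $\rho:=1-\mu/4$, and recall that $\delta\kappa=1/300$. We first show by induction that
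\begin{equation}\label{eq:ind}
h_t\le\rho^t/20\qquad\text{for }0\le t\le T .
\end{equation}

Since $h_{-1}=\kappa$, the matrices $E_{-1}$ and $E_{-1}^w$ have spectral norm at most $6\delta\kappa<1/40$. Lemma~\ref{lem:init} gives
\[
h_0\le2\spec{E_{-1}}+3\max_{w\in\Net}\rn{E_{-1}-E^w_{-1}}\le14\,\delta\kappa<1/20 .
\]
Suppose that \eqref{eq:ind} holds for some $0\le t<T$. Then $X_t$ and all $X_t^w$ lie in $\mathcal B$, and $E_t$ and all $E_t^w$ have spectral norm at most $6\delta h_t<1/20$. Note that $G(\Xs,0)=\Xs$. Apply \eqref{eq:stepspec} to the pairs $(X_t,E_t)$ and $(\Xs,0)$, and apply \eqref{eq:stepfro} to the pairs $(X_t,E_t)$ and $(X_t^w,E_t^w)$. Taking the maximum over $w$ and adding the two bounds, we get
\[
h_{t+1}\le(1-\mu/2)h_t+3\mu\kappa\,(4\delta h_t+2\delta h_t)=(1-0.44\mu)h_t\le\rho h_t .
\]
This proves \eqref{eq:ind}.

Next we claim that
\begin{equation}\label{eq:fro}
\fro{\Xs-X_t}\le\sqrt{2r}\,\rho^t/20\qquad\text{for all }t\ge0 .
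\end{equation}
For $t\le T$ this follows from \eqref{eq:ind}, because $\Xs-X_t$ has rank at most $2r$. Suppose that it holds for some $t\ge T$. The lower bound on $\mu$ in \eqref{eq:hyp} gives $\sqrt{2r}\,\rho^t\le\sqrt{2r}\,e^{-\mu T/4}\le1$. Hence $X_t\in\mathcal B$, and $\spec{E_t}\le\rn{E_t}\le\delta\fro{\Xs-X_t}\le1/20$ by Lemma~\ref{lem:rip}. Now \eqref{eq:stepfro}, applied to $(X_t,E_t)$ and $(\Xs,0)$, yields
\[
\fro{\Xs-X_{t+1}}\le(1-\mu/2+3\mu\kappa\delta)\fro{\Xs-X_t}\le\rho\,\fro{\Xs-X_t}.
\]
This proves \eqref{eq:fro}. Finally, by Lemma~\ref{lem:dist},
\[
\dist^2(U_t,\Us)\le\frac{2r\rho^{2t}}{400\cdot2(\sqrt2-1)}\le\frac r{100}\,\rho^{2t}.\qedhere
\]
\end{proof}

\section{Discussions}\label{sec:disc}

One estimate, Proposition~\ref{prop:step}, gave the decay of the spectral error, the stability of the virtual sequences, and the convergence after time $T$. We close with the limitations of the argument.

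\paragraph{The condition number:}
We used $\delta\lesssim1/\kappa$ both for the initialization and in the recursion for $h_t$. The factor $\kappa^2$ in the sample size is therefore the same as in \cite{SZ}, and we do not know whether it is necessary for this algorithm.

\paragraph{Very small step sizes:}
As in \cite{SZ}, the exponentially small lower bound on $\mu$ comes only from the union bound over time in Lemma~\ref{lem:decouple}. Proposition~\ref{prop:step} does not need it.

\paragraph{Other measurement models:}
We have not treated the extension to noisy measurements given in \cite{SZ}. Lemma~\ref{lem:init} and Proposition~\ref{prop:step} allow arbitrary small symmetric perturbations, so they may be useful there and for non-Gaussian measurements. In the latter case one would need a substitute for the independence used in Lemma~\ref{lem:decouple}.

\appendix

\section{Proof of the Restricted Isometry Property (Lemma \ref{lem:rip})}\label{app:rip}

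\begin{proof}
We follow the net argument of \cite{CP}, applied to a bilinear form. Let $k:=\min\{3r,d\}$, and let $\mathcal D$ be the set of matrices in $\R^{d\times d}$ of rank at most $k$ and Frobenius norm $1$. For $Y,Z\in\R^{d\times d}$ put
\[
b(Y,Z):=\frac1m\sum_{i=1}^m\Big(\ip{A_i,Y}\ip{A_i,Z}-\mathbb E\big[\ip{A_i,Y}\ip{A_i,Z}\big]\Big),
\qquad
\beta:=\max_{\mathcal D\times\mathcal D}|b| .
\]
If $Z$ is symmetric, then $b(Y,Z)=\ip{Y,\Hop Z}$.

For fixed $Y,Z\in\mathcal D$, the variables $\ip{A_i,Y}$ and $\ip{A_i,Z}$ are centered Gaussians of variance at most $1$. Their product has sub-exponential norm bounded by an absolute constant, so Bernstein's inequality \cite[Lemma~2.7.7 and Theorem~2.8.1]{V18} gives $\mathbb P(|b(Y,Z)|>\delta/2)\le2e^{-c\delta^2m}$ with an absolute constant $c>0$. By \cite[Lemma~3.1]{CP}, the set $\mathcal D$ has a $\frac18$-net $\mathcal D_0\subset\mathcal D$ in the Frobenius norm with at most $72^{(2d+1)k}\le72^{9rd}$ elements. If $C_0$ is large enough, a union bound shows that $|b|\le\delta/2$ on $\mathcal D_0\times\mathcal D_0$ with probability at least $1-e^{-d}$.

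On this event, take $Y,Z\in\mathcal D$ with nearest net points $Y_0,Z_0$, and write
\[
b(Y,Z)=b(Y_0,Z_0)+b(Y-Y_0,Z)+b(Y_0,Z-Z_0).
\]
The singular value decomposition splits each of $Y-Y_0$ and $Z-Z_0$ into two matrices of rank at most $k$ and Frobenius norm at most $\frac18$. Hence $\beta\le\delta/2+4\beta/8$, that is, $\beta\le\delta$.

Now let $Z\in\Sd$ have rank at most $3r$, and let $P$ be an orthogonal projection of rank $r$. Then
\[
\fro{P\,\Hop Z}=\max_{\fro{Y}=1}b(PY,Z)\le\delta\fro{Z}
\qquad\text{and}\qquad
\two{\Aop Z}^2=\fro{Z}^2+b(Z,Z)\le2\fro{Z}^2 .\qedhere
\]
\end{proof}

\end{document}
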